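# On the Contractibility of Residual Loss Landscapes via Inverse-Depth Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Independently trained networks can usually be joined by a path of low loss. Draxler et al. (2018) conjectured that the low-loss region is connected, observed that depth in particular removes the barriers, and left open the regime in which this holds. We answer their question for residual networks with $K$ blocks, branch scaling $\Theta(1/K)$, width $d$ and $c$ outputs. For every bounded input distribution, any two networks with Lipschitz branches and bounded readouts are connected with barrier $O(K^{-1/2}+(c/d)^{1/4})$. Smoothness improves the first term to $O(1/K)$, and both depth rates are optimal over this class. The second term disappears if $c$ channels are idle, but cannot be dropped in general. The same bounds allow any continuous family of networks of dimension at most $\min\{K/100,d/2\}$ to be contracted to a point. With idle channels, we contract entire sublevel sets with barrier $O(K^{-1/3})$. The results cover MLP and transformer blocks and assume nothing about sample size, training or dropout stability. The proofs turn the depth-uniform perturbation bounds of Wong et al. (2026) into a procedure for emptying half of the layers.

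## 1 Introduction

The loss of a deep network is far from convex, yet its minima rarely appear to be isolated. Solutions from independent runs are joined by nearly flat curves (Draxler et al., 2018; Garipov et al., 2018), and even by low-loss surfaces and simplices (Fort and Jastrzębski, 2019; Benton et al., 2021). Draxler et al. report that barriers vanish as networks become "wider and especially deeper", and state that they cannot formally characterize the regime in which this happens. We study the following question:

> *When does depth remove the barriers of a loss landscape, and at what rate?*

Existing explanations of connectivity rest mainly on width. Freeman and Bruna (2017) prove asymptotic connectivity for one hidden layer and leave the multilayer case open. Results for deep networks require a width that grows with the sample size, or properties of the particular solutions, such as surviving the removal of half of their neurons. None of them gives a barrier that decreases with depth.

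Our starting point comes from a different subject. To explain learning-rate transfer, Wong, Xu, Li and Lu (2026) show that under inverse-depth scaling each block has an $O(1/K)$ effect on the loss, and two distinct blocks interact at order $1/K^2$. These estimates hold at all bounded weights. We use their expansion to show that the Hessian with respect to the block strengths is at most $O(1/K^2)$ on a subspace of dimension $0.99K$. Walking along such directions switches off most blocks at total cost $O(1/K)$. The emptied layers can then run a second network, record its prediction, and undo its computation. **This gives optimal depth rates for arbitrary endpoints, and it applies to high-dimensional families of networks as well as to pairs.**

## 2 Preliminaries

### 2.1 Settings, Notations and Assumptions

A hidden state is a matrix in $H=\mathbb R^{d\times s}$, with $d$ channels and $s$ tokens. States and outputs carry the Frobenius norm, and weight matrices carry the operator norm. We write $|\cdot|$ for the Euclidean norm.

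**Definition 1 (Residual Network).** Let $\Theta$ be a closed convex subset of a Euclidean space, and let $\phi:H\times\Theta\to\mathbb R^{r\times s}$ be continuous. A network $W$ consists of blocks $(V_k,\theta_k)\in\mathbb R^{d\times r}\times\Theta$, for $1\le k\le K$, and a readout $Q\in\mathbb R^{c\times d}$. It computes

$$y_0=x,\qquad y_k=y_{k-1}+\alpha f_k(y_{k-1}),\qquad f_k=V_k\,\phi(\cdot\,;\theta_k),\qquad \alpha=\beta/K .$$

Its loss is $\mathcal L(W)=\mathbb E\,l(Qy_K,\zeta)$, where the input and label $(x,\zeta)$ follow an empirical or population distribution. The space of all networks is $\mathcal P$. We call position $k$ a *slot*, and call it *empty* if $V_k=0$.

**Assumption 1 (Inputs).** Almost surely, $\|x\|\le C_x$.

**Assumption 2 (Admissible Networks).** The networks to be connected satisfy $\|Q\|\le C_Q$. Each of their branches is $L_f$-Lipschitz and satisfies $\|f_k(0)\|\le C_f$. We call such branches and networks *admissible*, and write $\mathcal A$ for the set of these networks.

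**Assumption 3 (Loss).** The map $l(\cdot,\zeta)$ is convex and $L_J$-Lipschitz, and $\mathbb E|l(0,\zeta)|<\infty$.

These three assumptions are always in force. The next one is used only where stated.

**Assumption 4 (Smoothness).** The first two derivatives of $\phi$ in $y$ exist and are jointly continuous. Admissible branches also satisfy $\|D^2f_k\|\le M_f$. The map $l(\cdot,\zeta)$ is $C^2$ with Hessian norm at most $M_J$.

The letter $C$ and the notation $O(\cdot)$ hide constants that depend only on $\beta$ and the bounds above. They do not depend on $K,d,s,r,c$ or the distribution.

**Definition 2 (Barrier).** A *family* is a continuous map $A:X\to\mathcal A$. It has *dimension* $j$ if $X$ is a finite simplicial complex of dimension $j$. It *contracts to $B$ with barrier $\varepsilon$* if there is a continuous $\Gamma:X\times[0,1]\to\mathcal P$ with

$$\Gamma(u,0)=A(u),\qquad \Gamma(u,1)=B,\qquad \mathcal L(\Gamma(u,t))\le\max\{\mathcal L(A(u)),\mathcal L(B)\}+\varepsilon .$$

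When $X$ is a point, this is the usual notion of mode connectivity.

**Definition 3 (Idle Channels).** Suppose $N\in\mathbb R^{d\times c}$ has orthonormal columns and $N^\top x=0$ almost surely. Then $\mathcal A_N$ is the set of admissible networks with $N^\top V_k=0$ for all $k$. Padding the inputs and the residual stream with $c$ zero channels produces this situation.

### 2.2 Related Works

**Connectivity Through Width.** For one hidden layer, barriers are bounded by Freeman and Bruna (2017), Venturi et al. (2019) and, recently, Baturin (2026). Deep networks have connected sublevel sets when a suitable layer is wider than the sample size (Nguyen, 2019, 2021). Under conditions on the features, width of order the square root of the sample size connects given solutions (Nguyen et al., 2021).

Kuditipudi et al. (2019) connect dropout-stable solutions by running two thinned networks side by side, and Shevchenko and Mondelli (2020) verify dropout stability for mean-field SGD. This is the closest construction to ours. We also hold two thinned networks at once, but we run them in sequence and prove that thinning is possible at all admissible weights.

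**Landscapes of Residual Networks.** Wang et al. (2020) use a skip connection to control valleys above the optimum of a two-layer network. Lu et al. (2020) show that local minima are global in an infinite-depth mean-field model, under a universality assumption. Our results concern finite networks, need no universality, and hold at every loss level.

**Tools.** The stability estimate and the Hessian recursion follow Wong et al. (2026). Sampling blocks is Maurey's method (Pisier, 1981), and is related to stochastic depth (Huang et al., 2016) and to the approximation of flows by E et al. (2022). Computing, recording and uncomputing is due to Bennett (1973). Our walk is modeled on partial coloring in discrepancy theory (Bansal, 2010; Lovett and Meka, 2015). We make it continuous in the network through a special case of the selection theorem of Michael (1956), which we prove directly.

## 3 Main Theorems

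### 3.1 Barriers Under Lipschitz Continuity

Multiply branch $k$ by a scalar $m_k$. The resulting error is driven by the sums $\alpha\sum_k(m_k-1)f_k(y_{k-1})$. Sparse random multipliers with mean one make these sums $O(K^{-1/2})$. We show that equally good multipliers can be chosen continuously across a family.

**Theorem 1 (Lipschitz Branches).** *Let $A$ be a family of dimension $j\le K/100$, and let $B\in\mathcal A$.*

*(a) If $j\le d/2$, then $A$ contracts to $B$ with barrier $C\big(K^{-1/2}+(c/d)^{1/4}\big)$.*

*(b) If $A$ and $B$ lie in $\mathcal A_N$, then $A$ contracts to $B$ with barrier $CK^{-1/2}$, at any width.*

*Along these contractions, each $\|V_k\|$ is at most $C$ times the largest such norm in $A$ and $B$.*

### 3.2 Barriers Under $L$-Smoothness

Under smoothness, we can move the multipliers orthogonally to the gradient and pay only for curvature. The squared step lengths sum to $O(K)$, and the curvature along the chosen directions is at most $O(1/K^2)$.

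**Theorem 2 (Smooth Branches).** *Under Assumption 4, Theorem 1 holds with $K^{-1}$ in place of $K^{-1/2}$.*

**What the Theorems Say About Valleys.** Take $B$ to be a near-minimizer over $\mathcal A$. Every admissible network of higher loss can reach $B$ while rising above its initial loss by at most the stated barrier. Taking $X$ to be a sphere shows that loops and higher-dimensional holes among low-loss admissible networks can be filled at the same cost.

### 3.3 Contracting Entire Sublevel Sets

At a slower rate, the restriction on dimension can be removed.

**Theorem 3 (All Dimensions).** *For every $B\in\mathcal A_N$, the identity family on $\mathcal A_N$ contracts to $B$ with barrier $\varepsilon_K=CK^{-1/3}$. Under Assumption 4, one can take $\varepsilon_K=CK^{-1/2}$. Consequently, every nonempty set $\{\mathcal L\le\lambda\}\cap\mathcal A_N$ is contractible inside $\{\mathcal L\le\lambda+\varepsilon_K\}$.*

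### 3.4 Proof Sketch

Appendix A contains the full proofs.

**(i) Many flat directions.** The thinning error has curvature at most $O(1/K^2)$ outside $K/100$ directions (Lemmas 1 and 2).

**(ii) Continuous thinning.** There are more flat directions than the family has dimensions, so one can be selected continuously. Repeated small steps drive most multipliers to zero (Lemmas 3 and 4).

**(iii) Making room.** The surviving blocks slide into the second half of the network (Lemma 5). For Theorem 3, we instead switch off a short initial segment.

**(iv) Computing and uncomputing.** The empty slots receive a short version of $B$, followed by its approximate inverse. The remaining blocks therefore still see almost the original input (Lemmas 6 and 7).

**(v) Exchanging predictions.** A subspace of $c$ little-used channels records how the prediction of $B$ can be recovered from the final state. Both predictions are then linear in one state, and convexity lets us interpolate between their readouts (Lemma 7).

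## 4 Lower Bounds

We take $\beta=1$ in all three examples. Their regularity constants are absolute.

### 4.1 The Depth Rates Are Optimal

**Proposition 1.** *For all $K,d\ge2$, there is an instance with $c=1$ and two zero-loss networks in $\mathcal A_N$ such that every path between them in $\mathcal P$ reaches loss $(3K)^{-1/2}$. There is also such an instance satisfying Assumption 4 in which every path reaches loss $1/(7K)$.*

*Proof.* Let $s=2K$ and $r=1$. Choose orthonormal systems $g_1,\dots,g_K$ and $g_{-1},\dots,g_{-K}$ in $\mathbb R^s$ with

$$K^{-1/2}\sum_{i>0}g_i=K^{-1/2}\sum_{i<0}g_i=:g_0,$$

such that the orthogonal complements of $g_0$ in their spans are mutually orthogonal. Set $\phi(y;\theta)=\sum_{i\ne0}\rho(\theta-i)g_i^\top$, where $\rho$ is a smooth bump supported in $(-\frac12,\frac12)$ with $\rho(0)=1$.

Take $x=0$, $\zeta=g_0^\top/\sqrt K$ and $l(z,\zeta)=\|z-\zeta\|$. The endpoints have $V_k=Q^\top=e_1$, with $\theta_k=k$ and $\theta_k=-k$ respectively. Both have zero loss, and the channel $e_2$ is idle.

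Along any path, the $\lceil K/2\rceil$-th smallest $\theta_k$ crosses zero. At that moment the output lies in the span of $\{g_i:i\in I_+\cup I_-\}$, where $I_+$ and $I_-$ consist of at most $K/2$ positive and $K/2$ negative indices. Put

$$v_\pm=\frac{\sqrt K}{K-|I_\pm|}\sum_{\pm i>0,\ i\notin I_\pm}g_i,\qquad v=v_++v_--g_0 .$$

We have $\langle v_\pm,g_0\rangle=1$ and $|v_\pm|^2\le2$. Hence $v$ is orthogonal to the output, $\langle v,g_0\rangle=1$ and $|v|^2\le3$. The output is therefore at distance at least $(3K)^{-1/2}$ from $\zeta$. For the smooth instance, use $l=\sqrt{1+\|z-\zeta\|^2}-1$. ∎

### 4.2 Depth Alone Does Not Suffice

**Proposition 2.** *For $c=d\ge2$ and $K\ge7$, there are two admissible zero-loss networks such that every path between them with $\max_k\|V_k\|<K$ reaches loss $1/(6\sqrt d)$.*

*Proof.* Let $s=2$ and $\phi(y)=y\operatorname{diag}(1,0)$. Let $x=\zeta=(v,v)$ with $v$ uniform on the unit sphere, and let $l=\|z-\zeta\|$. The output is $(QMv,Qv)$, where $M=(I+\alpha V_K)\cdots(I+\alpha V_1)$.

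Both endpoints have $Q=I$. In the first, every $V_k$ is zero. In the second, each $I+\alpha V_k$ rotates a fixed plane by $2\pi/K$, so that $\|V_k\|\le2\pi$ and $M=I$.

Every matrix $D$ satisfies $\mathbb E|Dv|\ge\|D\|/(2\sqrt d)$. Loss below $1/(6\sqrt d)$ thus forces $\|QM-I\|<1/3$ and $\|Q-I\|<1/3$, and hence $\|M-I\|<1$.

Join the successive partial products by segments, from $I$ to $M$, and return to $I$ by a segment. This gives a loop of invertible matrices that varies continuously along the path. It starts as the constant loop and ends homotopic to one full rotation. This is impossible, because a full rotation is nontrivial in $\pi_1(GL^+(d))=\pi_1(SO(d))$. ∎

### 4.3 Width Limits the Dimension of the Family

**Proposition 3.** *For every $K$ and $d$, there is a zero-loss family of dimension $d-1$, with $c=1$, every contraction of which reaches loss $1$.*

*Proof.* Let $s=r=1$, $\phi\equiv1$, $x=0$ and $l=|z-1|$. For $u$ on the unit sphere, put $V_k=Q^\top=u$. Loss below $1$ forces $Q\ne0$, and the sphere is not contractible in $\mathbb R^d\setminus\{0\}$. ∎

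## 5 Conclusion

For residual networks with inverse-depth scaling, barriers vanish on every bounded input distribution as the depth grows and the width outgrows the output dimension. The worst-case depth rates are $K^{-1/2}$ and, under smoothness, $K^{-1}$. They persist for families whose dimension is proportional to the smaller of depth and width.

The results have several limits. The constants are exponential in $\beta L_f$, as in Wong et al. (2026). The endpoints share their input embedding. The paths may leave $\mathcal A$, and for general branches their readout norm grows with the size of the network. Proposition 1 uses a designed branch, so a particular architecture may have smaller barriers. We do not know the optimal exponent of $c/d$, or whether the rates in Theorem 3 are tight. Finally, we make no claim that gradient descent follows these paths.

## Appendix A. Proof of the Main Theorems

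Every family contracts with barrier $C$: shrink the readout to zero, interpolate the blocks linearly, and restore the readout of $B$. Setting $R=200$, we may therefore assume $K\ge\max\{200,2R\beta L_f\}$. In part (a) of Theorems 1 and 2, we may also assume $c\le d/4$.

### A.1 Stability

**Corollary 1 (Bounded Propagation).** *Let $g_k=M_kf_k$, where the $f_k$ are admissible and the matrices $M_k$ satisfy $\sum_k\|M_k\|=O(K)$. Let $y_k=y_{k-1}+\alpha g_k(y_{k-1})$ with $\|y_0\|=O(1)$. Then $\|y_k\|\le C$. Moreover, any sequence $z_k=z_{k-1}+\alpha g_k(z_{k-1})+r_k$ satisfies*

$$\|z_k-y_k\|\le C\Big(\|z_0-y_0\|+\sum_{i\le k}\|r_i\|\Big).$$

*Proof.* Step $k$ is $(1+\alpha\|M_k\|L_f)$-Lipschitz, and the product of these constants is bounded. This gives the second claim. The first follows by taking $z_k=0$ and $r_k=-\alpha g_k(0)$. ∎

For $m\in[0,R]^K$, let $W^m$ be the network $W$ with each $V_k$ replaced by $m_kV_k$. Call a symmetric $K\times K$ matrix *$\mu$-flat* if its quadratic form is at most $\mu|\xi|^2$ on a subspace of codimension at most $K/100$. We will use the fact that a positive semidefinite matrix of trace at most $C/K$ has at most $K/200$ eigenvalues above $200C/K^2$.

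### A.2 First-Order Bound

**Lemma 1.** *Let $W\in\mathcal A$ have states $y_k$, and define*

$$D_k=\alpha\sum_{i\le k}(m_i-1)f_i(y_{i-1}),\qquad \Phi_1(m)=\mathbb E\Big[\|D_K\|^2+\frac1K\sum_k\|D_k\|^2\Big].$$

*Then $\nabla^2\Phi_1$ is $CK^{-2}$-flat, and $\mathcal L(W^m)\le\mathcal L(W)+C\sqrt{\Phi_1(m)}$.*

*Proof.* The Hessian is positive semidefinite with diagonal entries $O(\alpha^2)$, which gives flatness. Let $y^m_k$ be the states of $W^m$, and put $e_k=y^m_k-y_k-D_k$. Then

$$e_k-e_{k-1}=\alpha m_k\big(f_k(y^m_{k-1})-f_k(y_{k-1})\big).$$

Hence $\|e_k\|\le(1+\alpha RL_f)\|e_{k-1}\|+\alpha RL_f\|D_{k-1}\|$, and so

$$\|y^m_K-y_K\|\le\|D_K\|+\frac CK\sum_k\|D_k\|.$$

Assumption 3 and the Cauchy–Schwarz inequality finish the proof. ∎

### A.3 Second-Order Bound

We need the classical weak-type inequality for triangular truncation (Gohberg and Krein, 1970; see also Dodds et al., 1999). *There is an absolute constant $C_0$ such that, for every square matrix $G$, the $i$-th largest singular value of its strictly lower triangular part is at most $C_0\|G\|_*/i$.* Here $\|\cdot\|_*$ is the nuclear norm.

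**Lemma 2.** *Under Assumption 4, let $W\in\mathcal A$ and $\Phi_2(m)=\mathcal L(W^m)$. Then $\nabla^2\Phi_2(m)$ is $CK^{-2}$-flat for every $m\in[0,R]^K$.*

*Proof.* Evaluate all branches and their derivatives along the trajectory of $W^m$. Put $J_k=I+\alpha m_kDf_k$ and $\Psi_k=J_k\cdots J_1$, with $\Psi_0=I$. Since $\alpha RL_f\le1/2$, both $\Psi_k$ and $\Psi_k^{-1}$ have norm at most $C$.

The first and second derivatives of the state in a direction $\xi$ start from zero and satisfy

$$\dot y_k=J_k\dot y_{k-1}+\alpha\xi_kf_k,$$

$$\ddot y_k=J_k\ddot y_{k-1}+\alpha m_kD^2f_k[\dot y_{k-1},\dot y_{k-1}]+2\alpha\xi_kDf_k\,\dot y_{k-1}.$$

Thus $\dot y_k=\alpha\Psi_k\sum_{i\le k}\xi_ib_i$, where $b_i=\Psi_i^{-1}f_i$. Define

$$a_k=(\Psi_K\Psi_k^{-1}Df_k\Psi_{k-1})^*Q^\top\nabla l .$$

All $a_k$ and $b_i$ have norm at most $C$. Unrolling the recursion for $\ddot y_K$ gives

$$\xi^\top\nabla^2\Phi_2\,\xi\le C\,\mathbb E\Big[\|\dot y_K\|^2+\frac1K\sum_k\|\dot y_k\|^2\Big]+2\alpha^2\sum_{i<k}\xi_k\xi_i\,\mathbb E\langle a_k,b_i\rangle .$$

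The first form is positive semidefinite with trace $O(1/K)$. It is therefore $O(K^{-2})|\xi|^2$ on a subspace of codimension at most $K/200$.

The full matrix $(\mathbb E\langle a_k,b_i\rangle)_{k,i}$ is a product of two operators of Hilbert–Schmidt norm $O(\sqrt K)$, so its nuclear norm is $O(K)$. By the weak-type inequality, its strictly lower triangular part has norm $O(1)$ on a subspace of codimension at most $K/200$. Intersecting the two subspaces proves the claim. ∎

### A.4 Lemmas

**Lemma 3 (Continuous Directions).** *Let $X'$ be a compact subset of a finite simplicial complex of dimension $j$. Let $M(u)$ be a symmetric matrix that depends continuously on $u\in X'$ and has at least $j+1$ negative eigenvalues. Then there is a continuous unit vector $\xi(u)$ with $\xi(u)^\top M(u)\xi(u)<0$.*

*Proof.* By compactness, there is $\tau>0$ such that each $M(u)$ has $j+1$ eigenvalues at most $-3\tau$. Choose a Lipschitz symmetric $M'$ with $\|M'-M\|\le\tau$, and let $D(u)$ be the positive part of $-M'(u)-\tau I$. Then $D$ is Lipschitz and has $j+1$ eigenvalues at least $\tau$. The form of $M(u)$ is negative on every nonzero vector in the range of $D(u)$.

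Draw $g$ uniformly from the unit ball. Uniformly in $u$, we have $\Pr(|D(u)g|\le t)\le C't^{j+1}$, with $C'$ independent of $t$. The set $X'$ has $t$-nets of size at most $C''t^{-j}$. If $D(u)g$ vanishes somewhere, then it has norm at most $\operatorname{Lip}(D)\,t$ at some net point. A union bound with $t\to0$ shows that this event has probability zero. For any $g$ outside it, take $\xi=Dg/|Dg|$. ∎

**Lemma 4 (Continuous Thinning).** *Let $X$ be a finite simplicial complex of dimension $j\le K/100$. Let $\Phi:X\times[0,R]^K\to\mathbb R$ and its first two derivatives in $m$ be continuous. Suppose that all its Hessians in $m$ are $\mu$-flat, where $\mu>0$. For every $\delta\in(0,\frac12)$, there is a continuous $m:X\times[0,1]\to[0,R]^K$ such that $m(u,0)=\mathbf 1$,*

$$\Phi(u,m(u,t))\le\Phi(u,\mathbf 1)+4R^2\mu K,$$

*and at most $K/8$ coordinates of $m(u,1)$ are at least $\delta$.*

*Proof.* **Stage 1: A progress measure.** Put $q(a)=a(R-a)/R^2$ and $\psi=q+\frac32(1-e^{-\kappa q})$, with $\kappa$ so large that $\psi\ge1$ on $[\delta,R-\delta]$. On $[0,R]$ we have $0\le\psi\le7/4$ and $\psi''\le-2/R^2$. Let $\sigma(m)=\sum_k\psi(m_k)$.

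Choose $\delta'\in(0,\delta)$ so that $\psi\le1/100$ within $\delta'$ of $\{0,R\}$. Let $\nu\ge0$ be a continuous function that equals $1$ within $\delta'/2$ of $\{0,R\}$ and vanishes on $[\delta',R-\delta']$.

Choose $\rho\in(0,\delta'/4)$ so that $\nabla^2\Phi$ changes in norm by at most $\mu$ when $m$ moves by at most $\rho$. Finally, fix an integer $n>2R^2K/\rho^2$ and a number $\gamma>0$ with $n\rho\gamma\le\min\{\delta'/4,\mu\}$. We perform $n$ rounds.

**Stage 2: One round.** Given the current continuous map $m(u)$, let $X'=\{u:\sigma(m(u))\ge0.09K\}$. At each point of $X'$, at least $0.04K$ coordinates lie in $[\delta',R-\delta']$. For $\Lambda>0$, consider

$$M=\nabla^2\Phi-2\mu I+\Lambda\Big(\nabla\Phi\nabla\Phi^\top+\nabla\sigma\nabla\sigma^\top+\mathbf 1\mathbf 1^\top+\operatorname{diag}\big(\nu(m_k)\big)\Big).$$

Restrict to vectors that are supported on those coordinates, lie in the flat subspace, and are orthogonal to $\nabla\Phi$, $\nabla\sigma$ and $\mathbf 1$. They form a subspace of dimension at least $0.03K-3\ge j+1$, on which $M$ is negative definite.

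Lemma 3 gives a continuous unit vector $\xi$ on $X'$ with $\xi^\top M\xi<0$. Since $\nabla^2\Phi$ is bounded, a sufficiently large $\Lambda$ ensures that

$$\xi^\top\nabla^2\Phi\,\xi\le2\mu,\qquad |\xi^\top\nabla\Phi|,\ |\xi^\top\nabla\sigma|,\ |\xi^\top\mathbf 1|\le\gamma,$$

and that $|\xi_k|\le\gamma$ whenever $\nu(m_k)=1$.

Move $m$ linearly to $m+\ell\xi$. Here $\ell\in[0,\rho]$ is a continuous function of $\sigma(m)$ that equals $0$ for $\sigma\le0.09K$ and equals $\rho$ for $\sigma\ge0.1K$. This motion is continuous on all of $X$.

**Stage 3: Estimates.** In one round, a coordinate within $\delta'/2$ of $\{0,R\}$ moves by at most $\rho\gamma$, and any other coordinate moves by at most $\rho$. Every coordinate therefore stays at distance at least $\delta'/2-\rho-n\rho\gamma>0$ from $\{0,R\}$. For a full or partial step of length $\ell$, Taylor's theorem gives

$$\Delta\sigma\le\rho\gamma-\ell^2/R^2,\qquad \Delta\Phi\le\rho\gamma+\tfrac32\mu\ell^2,\qquad \Delta\sum_km_k\le\rho\gamma .$$

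Since $0\le\sigma\le7K/4$, the first inequality gives $\sum\ell^2\le2R^2K$ over all rounds. The second then gives the claimed bound on $\Phi$.

Because $n\rho^2>2R^2K$, each $u$ has a round with $\ell<\rho$, and in that round $\sigma<0.1K$. Its final value of $\sigma$ is thus at most $0.1K+1$, which bounds the number of coordinates in $[\delta,R-\delta]$. By the third inequality, at most $(K+1)/199$ coordinates exceed $R-\delta$. These two counts sum to at most $K/8$. ∎

A *weighted family* is a continuous map into $\mathcal P$ with $\|Q\|\le C_Q$ whose $k$-th block is an admissible block multiplied by a scalar $m_k(u)$. The scalars must be nonnegative and continuous, with $\sum_km_k\le RK$.

**Lemma 5 (Packing).** *Consider a weighted family on a finite simplicial complex, with all $m_k\le R$. Suppose there are continuous $w_k(u)\in[0,1]$ such that $\sum_kw_k\le K/8$ and $m_k=0$ unless $w_k=1$. Then the family can be deformed into a weighted family whose first $\lfloor K/2\rfloor$ slots are empty, with the loss changing by at most $C/K$ throughout.*

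*Proof.* Call block $k$ *live* at $u$ if $w_k(u)=1$. This is a closed condition. Give the block the target position

$$p_k(u)=K-3\sum_{i>k}w_i(u)\in[5K/8,K].$$

Live blocks $k<k'$ satisfy $p_{k'}-p_k\ge3$.

We define real positions $\pi_k(u,t)$, starting from $\pi_k=k$. First, for $k=K,\dots,1$ in turn, move $\pi_k$ linearly to $\max\{k,p_k\}$. Then, for $k=1,\dots,K$ in turn, move it linearly to $p_k$. Insert a pause before every move.

Block $k$ places the fraction $(1-|i-\pi_k|)_+$ of its output matrix in slot $i$. Let $E_{k,i}$ be the closure of the set of pairs $(u,t)$ for which $k$ is live and this fraction is positive.

We claim that if $k<k'$ and $(u,t)\in E_{k,i}\cap E_{k',i'}$, then $i<i'$. Both blocks are live at $u$. The claim follows if $\pi_{k'}-\pi_k\ge3$ at $(u,t)$. It also follows if $\pi_k\le k$ and $\pi_{k'}\ge k'$ on a neighborhood of $(u,t)$. One of these two alternatives always holds:

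- Before the first move of $k$, the second alternative holds.
- From the start of its first move to the end of its second move, we have $\pi_{k'}=\max\{k',p_{k'}\}$ and $\pi_k\le\max\{k,p_k\}$. The same is true at nearby times. The first alternative holds if $p_k(u)\ge k$, and the second holds otherwise.
- Afterwards, $\pi_k=p_k$ and $\pi_{k'}\ge p_{k'}$, so the first alternative holds.

For each slot $i$, the closed sets $E_{k,i}$ are therefore disjoint. Set the inner parameter of slot $i$ to $\theta_k(u)$ on $E_{k,i}$, and to $\theta_i(u)$ at $t=0$. The initial pause makes these choices consistent. Extend them continuously by Tietze's theorem, followed by projection onto $\Theta$.

At every time, the live blocks run in their original order. Each is split into at most two consecutive steps whose fractions sum to one. A split changes the action of a block by $O(\alpha^2)$, so Corollary 1 bounds the total error by $C/K$. At the end, only slots above $5K/8-1$ are occupied. ∎

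**Lemma 6 (A Short Network).** *Let $B\in\mathcal A$ and $1\le h\le K/2$. There is a network $B^*$, with the readout of $B$, whose only nonempty slots are the first $h$. These hold blocks of $B$ with positive multipliers at most $2K/h$, and*

$$\mathcal L(B^*)\le\mathcal L(B)+Ch^{-1/2}.$$

*Under Assumption 4, the error is at most $C/h$.*

*Proof.* Divide the blocks of $B$ into $h$ consecutive nonempty groups, each of size at most $2K/h$. From each group, independently choose one block uniformly and multiply it by the size of the group. Let $G_i$ be the map computed by group $i$, and let $\hat G_i$ be its random replacement. On bounded states,

$$\|\hat G_i(y)-G_i(y)\|\le C/h,\qquad \|\mathbb E\hat G_i(y)-G_i(y)\|\le C/h^2,$$

because $G_i(y)=y+\alpha\sum_kf_k(y)+O(h^{-2})$, with the sum taken over the group.

Let $e_i$ be the state error after group $i$. It is bounded by Corollary 1. The map $G_i$ is $(1+C/h)$-Lipschitz, so splitting $e_i$ into its conditional mean and a centered part gives

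$$\mathbb E\|e_i\|^2\le(1+C/h)\,\mathbb E\|e_{i-1}\|^2+C/h^2 .$$

Hence $\mathbb E\|e_h\|^2\le C/h$, which proves the first bound in expectation.

Under Assumption 4, let $F_i(y)$ be the loss on a fixed example when the original groups $i+1,\dots,h$ are run from the state $y$. The Jacobian products are bounded, and each block contributes $O(\alpha)$ to the second derivative. Thus $F_i$ has bounded gradient and Hessian, and Taylor's theorem gives

$$\mathbb EF_i(\hat G_i(y))\le F_i(G_i(y))+C/h^2=F_{i-1}(y)+C/h^2 .$$

Summing over $i$ proves the second bound in expectation. In both cases, some choice of blocks does at least as well as the expectation. ∎

**Lemma 7 (Exchange).** *Let $B^*$ be as in Lemma 6, and let $A'$ be a weighted family whose first $2h$ slots are empty. Assume one of the following:*

*(a) The family has dimension $j\le d/2$, and $c\le d/4$. Put $\omega=(c/d)^{1/4}$.*

*(b) The family and $B^*$ share idle channels $N$. Put $\omega=0$.*

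*Then $A'$ contracts to $B^*$ with barrier $C(\omega+1/h)$.*

*Proof.* Write $a_k$ for the branches of $A'(u)$ and $b_i$ for those of $B^*$, with the multipliers included. Their readouts are $Q_A$ and $Q_B$.

**Stage 1: Choosing the channels.** We first find a continuous $N(u)\in\mathbb R^{d\times c}$ with orthonormal columns such that

$$\mathbb E\Big[\|N^\top x\|+\alpha\sum_k\|N^\top a_k\|+\alpha\sum_i\|N^\top b_i\|\Big]\le C\omega^2. \tag{1}$$

Each branch here is evaluated along the trajectory of its own network. In case (b), the given $N$ works.

In case (a), define a positive semidefinite $d\times d$ matrix $G(u)$ by

$$v^\top Gv=\mathbb E\Big[\|v^\top x\|^2+\frac1K\sum m_k\|v^\top f_k(y_{k-1})\|^2\Big],$$

where the sum runs over the branches $m_kf_k$ of both networks. Each summand is continuous where $m_k>0$ and is $O(m_k)$, so $G$ is continuous. Its trace is at most a constant $C_1$, so at least $3d/4$ of its eigenvalues are below $4C_1/d$.

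We choose the columns of $N$ in turn. Let $\Pi$ be the projection onto the orthogonal complement of the earlier columns. The matrix $\Pi(G-4C_1d^{-1}I)\Pi$ has at least $3d/4-c+1\ge j+1$ negative eigenvalues. Apply Lemma 3 and take $\Pi\xi/|\Pi\xi|$ as the next column. In the end, $\operatorname{tr}(N^\top GN)\le4C_1c/d$, and the Cauchy–Schwarz inequality gives (1).

**Stage 2: Recording a prediction.** Put

$$\eta=\omega+1/K,\qquad P=I-NN^\top,\qquad S=\eta NQ_B,\qquad T=\eta^{-1}N^\top .$$

Then $TP=0$ and $TS=Q_B$. Consider the networks with the following branches.

| Slots | Branches, in order |
|---|---|
| $1,\dots,h$ | $t_1Pb_1,\ \dots,\ t_1Pb_h$ |
| $h+1,\dots,2h$ | $-t_2(I-S')Pb_h,\ \dots,\ -t_2(I-S')Pb_1$ |
| $k>2h$ | $t_3(I-S')Pa_k$ |

Suppose that $t_1=1$ and $S'=S$, and let $p$ be the state after slot $h$. The final state has the form $z=p+(I-S)w$, where $w=Pw$ and $\|w\|\le C$. Since $Tp=Tx$, we obtain the exact identity

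$$(Q_B+T)z=Q_Bp+Tx-Q_BSw. \tag{2}$$

By (1) and Corollary 1, the expected distance from $p$ to the final state of $B^*$ is $O(\omega^2)$. For all $t_2,t_3\in[0,1]$, the loss with readout $Q_B+T$ is therefore at most

$$\mathcal L(B^*)+C(\omega^2+\omega^2/\eta+\eta)\le\mathcal L(B^*)+C(\omega+1/K). \tag{3}$$

**Stage 3: The contraction.** Perform the following linear moves. Each of them is continuous in $u$.

1. Replace every $a_k$ by $Pa_k$. By (1) and Corollary 1, this costs $O(\omega^2)$.
2. Load the inner parameters of the blocks $b_i$ into the first $2h$ slots, which are empty. With $S'=0$ and $t_3=1$, raise $t_1=t_2$ from $0$ to $1$. The states of the first segment, read backwards, satisfy the recursion of the second segment with error $O(h^{-2})$ per step. Thus the state after slot $2h$ is $x+O(1/h)$, and this move costs $O(1/h)$.
3. Raise $S'$ from $0$ to $S$. By Corollary 1, this costs $O(\eta)$.
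4. Move the readout from $Q_A$ to $Q_B+T$. The loss is convex along this move, and (3) bounds its final value.
5. Lower $t_2=t_3$ to zero. The bound (3) holds throughout.
6. Move the readout to $Q_B$. The output moves from $Q_Bp+Tx$ to $Q_Bp$, so the same bound holds.
7. Replace every $Pb_i$ by $b_i$. The loss stays within $O(\omega^2)$ of $\mathcal L(B^*)$. Finally, move the inner parameters of the empty slots to their values in $B^*$, which does not change the loss. ∎

### A.5 Proof of the Theorems

*Proof of Theorems 1 and 2.* Apply Lemma 4 with $\delta=1/K$ and $\mu=C/K^2$. For Theorem 1, use the function $\Phi_1$ of the network $A(u)$. For Theorem 2, use $\Phi_2$. Lemmas 1 and 2 give flatness, and dominated convergence gives the required continuity. During this deformation, the loss rises by at most $CK^{-1/2}$ and $C/K$ respectively.

Using the final multipliers, define $w_k=\min\{1,(m_k-\delta)_+/\delta\}$. Then lower each $m_k$ linearly to $(m_k-2\delta)_+$. By Corollary 1, this costs $O(1/K)$. The hypotheses of Lemma 5 now hold, so we can empty the first half of the slots at a further cost of $O(1/K)$.

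Take $h=\lfloor K/4\rfloor$ and choose $B^*$ by Lemma 6. Lemma 7 contracts the family to $B^*$, with the claimed total barrier. The same construction, applied to the one-point family $\{B\}$, joins $B$ to $B^*$. Following this last path backwards completes the contraction to $B$.

All the multipliers are bounded, and so is $\|S\|$. This gives the bound on the matrices $V_k$. ∎

*Proof of Theorem 3.* Shrink the first $2h$ output matrices linearly to zero. This is continuous on all of $\mathcal A_N$, and it costs $O(h/K)$ by Corollary 1. Apply Lemma 6 and Lemma 7(b), and return from $B^*$ to $B$ as above. The barrier is $C(h/K+h^{-1/2})$ in general, and $C(h/K+h^{-1})$ under Assumption 4. Choose $h=\lfloor K^{2/3}\rfloor$ and $h=\lfloor K^{1/2}\rfloor$ respectively. ∎

## Appendix B. Discussion

### B.1 Multi-Layer Neural Networks

Consider an MLP branch of fixed internal depth with a linear last layer, bounded operator norms, bounded biases, and Lipschitz activations that vanish at zero. At a fixed number of tokens, it satisfies Assumption 2 with constants independent of its widths. This includes ReLU. If the activations are $C^2$ with bounded second derivative, the branch also meets Assumption 4.

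Such a branch reads the state through a trainable matrix, which improves the dependence on width.

**Proposition 4.** *Suppose that $\phi(y;\theta)=\tilde\phi(Uy;\theta')$, where $U$ ranges over an operator-norm ball independently of $\theta'$. Then Theorems 1 and 2 hold with $(c/d)^{1/2}$ in place of $(c/d)^{1/4}$, and the readouts along the contraction have norm $O(1)$.*

*Proof.* In Lemma 7, add the terms $K^{-1}\sum_km_k\|v^\top y_{k-1}\|^2+\|v^\top y_K\|^2$ of both networks to the definition of $G$. Its trace remains bounded.

In move 1, also replace each $U_k$ by $U_kP$ and replace $Q_A$ by $Q_AP$. Make the same replacements in $B^*$, and undo them in move 7. These moves cost $O(\sqrt{c/d})$ in case (a), and nothing in case (b).

No branch now reads the channels $N$, and neither does $Q_AP$ or $Q_BP$. Take $\eta=1$, so that $S=NQ_BP$ and $T=N^\top$. Move 3 then leaves the output unchanged, and the last term of (2) vanishes. The remaining error term is $N^\top x$, which is bounded by (1). ∎

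### B.2 Attention Blocks

The normalization $v\mapsto v/\sqrt{\epsilon_0+|v|^2}$ maps each token into the unit ball and has bounded first and second derivatives. Attention applies linear maps, bilinear maps and a softmax to the normalized tokens, and ends with an output matrix. It therefore meets Assumptions 2 and 4. The constants depend on $\epsilon_0$, the operator norms and the numbers of heads and tokens, but not on $d$.

A transformer layer that runs attention and an MLP in parallel has the form of Definition 1, with the two output matrices placed side by side. The usual sequential layer is also covered.

**Proposition 5.** *Theorems 1–3 remain true when each block consists of two consecutive residual steps with admissible branches.*

*Proof.* Use the contraction constructed for the parallel architecture with the same weights. For a block with multiplier $m_k$, the sequential and parallel maps differ by $O(\alpha^2m_k^2)$. Along our contractions, $\sum_k\alpha^2m_k^2=O(1/h)$. Corollary 1 therefore bounds the difference between the two trajectories by $O(1/h)$.

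The only possibly large part of any readout is $T$. Whenever it is present, every branch is an admissible branch multiplied by a matrix $M_k$ with $\|TM_k\|\le C|m_k|$, because $TP=0$ and $T(I-S)P=-Q_BP$. Summing the increments shows that the values of $Ty_K$ also differ by $O(1/h)$. The two losses thus differ by $O(1/h)$ throughout, and every stated barrier absorbs this term. ∎
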